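# Pricing Privacy in Causal Learning via Induced Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that predict an outcome from its causes have been proposed as a defense against privacy attacks. Tople, Sharma and Nori (2020) make this case when the causal features are given, and ask what happens when they must be found from data. We determine the worst-case cost up to a factor $d^{o(1)}$. For $d$ binary features and models described by $O(d)$ bits, differential privacy multiplies the sample size of causal learning by
$$d^{3/2\pm o(1)}\sqrt{\min\{\ln(1/\delta),\,d\}}\,/\,\varepsilon .$$
The lower bound holds for arbitrary predictors, without label noise or hidden confounding. In our example, a perfect associational model needs no data, and a perfect causal model can be learned from a constant number of records. Yet a private learner needs $d^{3/2-o(1)}$ records, or $d^{2-o(1)}$ under pure privacy, just to beat a constant prediction when the non-causal features shift. The proof combines Ruzsa–Szemerédi graphs with fingerprinting codes and gives a membership inference attack.

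## 1 Introduction

Predictive models are often trained on sensitive records in one place and used in another. A model shared between hospitals should remain accurate when incidental correlations change. It should also resist *membership inference*, which detects whether a patient's record was used in training (Shokri et al., 2017).

Tople et al. (2020) argue that causal models serve both aims. Their Theorem 3 states that, with equal noise added to the parameters, a model built on the parents of the outcome has a privacy parameter no larger than that of an associational model. Their analysis takes the parents as given, and their conclusion leaves unknown parents to future work. In that case the choice of features is itself computed from the sensitive records.

**Our Approach.** We build a problem in which features come in perfectly correlated pairs, and one member of a pair may be spurious. Each of $N$ sites runs experiments that switch on one member of each of about $N$ pairs. A single successful experiment typically certifies enough features to build a causal model, but that model reveals the experiment. Hiding it takes about $\sqrt N$ experiments from the same site, and hence $N^{3/2}$ records overall.

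Separate features for each site would give $d\approx N^2$ and a weak bound. Induced matchings let the sites share $N^{1+o(1)}$ features. They also force any shift-robust predictor, whatever its form, to encode the experiments of some site. We prove that **with unknown parents, the worst-case price of privacy has exponent exactly $3/2$ in the number of features, and exactly $2$ under pure privacy**. With known parents, $O(d/\varepsilon)$ records in total suffice for the same model classes.

Our contributions are:

- A lower bound for every private learner, on a family where associational learning has no privacy cost (Theorems 1 and 2).
- A conversion of any causal learner into a private one, matching the lower bound in $d$, $\varepsilon$, $\delta$ and the non-private sample size (Theorem 3).
- A single membership attack that works against every successful learner for the family (Theorem 4).

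## 2 Generalization with Unknown Causal Features

### 2.1 Background: Causal Models and Risk

A record is a pair $(X,Y)\in\{0,1\}^d\times\{0,1\}$. An *instance* $(P,C)$ consists of the distribution $P$ of a structural causal model and the set $C\subseteq[d]$ of parents of $Y$. A *problem* is a set of instances. A learner knows the problem, receives $n$ independent records from $P$, and outputs a function $h:\{0,1\}^d\to\{0,1\}$.

**Definition 1 (Risk).** The *shift risk* of $h$ is
$$R(h)=\Pr_{P}\big[\,h(x)\ne Y\text{ for some }x\text{ with }x_C=X_C\,\big].$$
The *strict risk* $R^+(h)$ is $\Pr_P[h(X)\neq Y]$ if $h$ depends only on $X_C$, and is $1$ otherwise.

Shift risk is the largest error of $h$ over test distributions that preserve the law of $(X_C,Y)$. Strict risk demands a causal model in the sense of Tople et al. Clearly $R\le R^+$. Our lower bound holds for $R$, and our upper bound holds for both.

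### 2.2 A Family of Causal Models

Fix $\gamma\in(0,1/10]$. Throughout, "large $d$" and $o(1)$ depend only on $\gamma$. Put
$$N=\lfloor (d/5)^{1/(1+\gamma)}\rfloor,\qquad t=\lfloor N^{1+\gamma}\rfloor,\qquad k=\lceil\ln^2N\rceil .$$

**Lemma 1 (From Alon, Moitra and Sudakov, 2012).** *There is $\kappa=\kappa(\gamma)>0$ such that, for large $N$, some set $\Gamma\subseteq[N]^2$ missing at most $N^{2-\kappa}$ cells has a map $J:\Gamma\to[t]$ satisfying*
$$J(i,s)=J(i',s')\ \text{ and }\ (i,s)\ne(i',s')\quad\Longrightarrow\quad (i,s')\notin\Gamma. \tag{1}$$

Suppl. Section A derives this form from their theorem. Call $i$ a *site* and $s$ a *column*. By (1), $J(i,\cdot)$ is injective. Let $B_i$ be its image.

**Features.** There is a switch $E$. Each site $i$ has an indicator $Z_i$ and a key $W_i$. Each $j\in[t]$ has a pair of *twins* $U_{j,+1},U_{j,-1}$. This uses $1+2N+2t\le d$ features. The remaining features are zero.

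**Mechanisms.** For $\sigma=(s_1,\dots,s_k)\in[N]^k$, call site $i$ *clean* if $(i,s_l)\in\Gamma$ for all $l$. Let $A_\sigma$ be the set of clean sites. Given a table $c\in\{-1,0,1\}^{A_\sigma\times[k]}$, call $(\sigma,c)$ *admissible* if:

- the columns $s_l$ are distinct;
- $|A_\sigma|\ge(1-N^{-\kappa/2})N$;
- each row of $c$ has at most $k/32$ zeros.

Each nonzero entry $c_{il}$ declares the twin $(J(i,s_l),-c_{il})$ *spurious*. All other twins are *genuine*. For clean sites $i,i'$,
$$J(i,s)=J(i',s_l)\quad\Longrightarrow\quad (i,s)=(i',s_l), \tag{2}$$
since otherwise (1) gives $(i,s_l)\notin\Gamma$. In particular, every pair $j$ has a genuine twin. Fix one and call it $(j,b_j)$. The outcome is $Y=f_{\sigma,c}(X)$, where
$$
f_{\sigma,c}=\begin{cases}\displaystyle\bigvee_{i\in A_\sigma}\Big(W_i\oplus\bigoplus_{j\in B_i}U_{j,b_j}\Big)&\text{if }E=0,\\[3mm]
\displaystyle\mathbf 1\Big[\sum_{(j,b)\text{ genuine}}U_{j,b}\ \ge\sum_{i\in A_\sigma}|B_i|\,Z_i\Big]&\text{if }E=1.\end{cases}
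$$
Its parents are $E$, the genuine twins, and the $Z_i,W_i$ of clean sites.

**Records.** A *passive* record has $E=0$ and $Z=0$. For independent fair bits $y,u_1,\dots,u_t$, it has
$$U_{j,+1}=U_{j,-1}=u_j,\qquad W_i=y\oplus\bigoplus_{j\in B_i}u_j .$$
Its label is $y$ under every admissible mechanism. Let $P_0$ be its distribution.

An *experiment* is specified by a site $i$ and a word $w\in\{\pm1\}^N$. It sets $E=Z_i=1$, sets $U_{J(i,s),w_s}=1$ for each $(i,s)\in\Gamma$, and sets all other features to zero. Call it *positive* if its label is $1$. At an unclean site it is always positive. At a clean site it is positive exactly when all the twins it switches on are genuine. By (2), this means
$$w_{s_l}\ne-c_{il}\quad\text{for all }l. \tag{3}$$

**Definition 2 (The problem $\mathcal M_\pi$).** Let $0<\pi\le1/2$. An instance of $\mathcal M_\pi$ has an admissible mechanism and the distribution $P=(1-\pi)P_0+\pi Q$. Here $Q$ is any distribution on positive experiments whose site is uniform.

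There is no hidden confounding: any law of $X$ can be generated by an acyclic model with independent noises, and $Y$ is a function of $X$. The constant model $h\equiv1$ has risk $(1-\pi)/2$.

### 2.3 Generalization without Privacy

For a site $i$ and a word $w$, define the *pathway model*
$$h_{i,w}=E\ \vee\ \Big(W_i\oplus\bigoplus_{s:(i,s)\in\Gamma}U_{J(i,s),w_s}\Big).$$

**Theorem 1.** *For large $d$, the following hold on every instance of $\mathcal M_\pi$.*

1. *Every pathway model has zero error under $P$. Given $C$, one with $R^+=0$ can be found without data.*
2. *Without $C$, a learner with $n$ records finds a pathway model with $R^+=0$, with probability at least $1-e^{-\pi n}-N^{-\kappa/2}$.*
3. *Without $C$, a learner with $n$ records finds a model with $R=0$, with probability at least $1-e^{-\pi n/3}$.*

*Proof Sketch.* A positive experiment $(i,w)$ at a clean site certifies every twin that $h_{i,w}$ reads, and almost all sites are clean. The full proof is in Suppl. Section A.

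The next lemma constrains every model that beats the constant. Say that $h$ *survives* an admissible $(\sigma,c)$ if its shift risk under $P_0$, with the parents of $f_{\sigma,c}$, is below $1/2$. This property depends only on $h,\sigma,c$. Any model with $R(h)<(1-\pi)/2$ survives the true mechanism.

**Lemma 2.** *If $h$ survives both $(\sigma,c)$ and $(\sigma,c')$, then some clean site $i$ has $c_{il}c'_{il}\ge0$ for all $l$.*

*Proof.* Suppose that each clean $i$ has an index $l(i)$ where the two tables have opposite nonzero entries. Let $K=\{J(i,s_{l(i)}):i\in A_\sigma\}$. By (2), $|K\cap B_i|=1$ for every clean $i$.

Take a passive record $(X,y)$. Flip $y$ and every $u_j$ with $j\in K$ to obtain another passive record $(X',1-y)$. This map preserves $P_0$. It leaves $E$, $Z$, the keys of clean sites, and the pairs outside $K$ unchanged.

Let $C,C'$ be the two parent sets. In each pair $j\in K$, one twin is spurious for $c$ and the other for $c'$. Hence $X$ and $X'$ agree on $C\cap C'$, and some input $x$ has both $x_C=X_C$ and $x_{C'}=X'_{C'}$. The value $h(x)$ differs from either $y$ or $1-y$. The two shift risks under $P_0$ therefore sum to at least $1$, a contradiction. ∎

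## 3 Main Result: The Price of Privacy with Causality

### 3.1 Differential Privacy Bounds

**Definition 3 (Differential Privacy).** A learner $\mathcal F$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal F(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal F(\mathcal D')\in O]+\delta$ for all sets $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Write $\Lambda=\min\{\ln(1/\delta),d\}$, so that $\Lambda=d$ when $\delta=0$.

**Theorem 2 (Lower bound).** *Let $d$ be large, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^2$. Suppose an $(\varepsilon,\delta)$-DP learner with $n$ records achieves $R(h)<(1-\pi)/2$ with probability at least $1/10$ on every instance of $\mathcal M_\pi$. Then*
$$n\ \ge\ \frac{d^{3/2-3\gamma}\sqrt\Lambda}{\varepsilon\,\pi}.$$

The proof, in Suppl. Section C, uses the attack of Section 3.2. By Theorem 1, associational learning on this family is possible with $\varepsilon=0$. So the ordering of privacy parameters in Tople et al. cannot be extended to unknown parents by any choice of mechanism.

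No problem with models of comparable size is substantially worse.

**Theorem 3 (Upper bound).** *Fix either risk. Let $\mathcal F$ be a learner that uses $n_0\ge1$ records and has outputs in a finite class $\mathcal H$. Put $D=d+\ln|\mathcal H|$. For $\alpha,\varepsilon\in(0,1]$ and $0\le\delta\le1/2$, there is an $(\varepsilon,\delta)$-DP learner that uses*
$$O\!\left(n_0\,\frac{D^{3/2}\sqrt{\min\{\ln(1/\delta),D\}}}{\alpha^3\varepsilon}\right)$$
*records and whose expected risk exceeds that of $\mathcal F$ by at most $\alpha$ on every instance.*

*Proof Sketch.* Train teacher models on disjoint batches. One player proposes a model, and another proposes a parent set under which that model does worse than the teachers. This game can be solved privately by the method of González et al. (2024). The full proof is in Suppl. Section D.

**Definition 4 (Price of privacy).** Fix either risk. Call a problem *$n_0$-easy* if some learner with $n_0$ records and $\ln|\mathcal H|\le d$ has expected risk at most $0.01$ on every instance. Let $n^*$ be the fewest records with which an $(\varepsilon,\delta)$-DP learner, with unrestricted outputs, has expected risk at most $0.2$ on every instance. The *price* is the maximum of $n^*/n_0$ over $n_0$-easy problems on $d$ features.

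**Corollary 1.** *For either risk, uniformly over $n_0\ge10$, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^2$,*
$$d^{3/2-o(1)}\,\frac{\sqrt\Lambda}{\varepsilon}\ \le\ \mathrm{price}\ \le\ O\!\Big(d^{3/2}\,\frac{\sqrt\Lambda}{\varepsilon}\Big).$$

*Proof.* The upper bound is Theorem 3 with $\alpha=0.1$. For the lower bound take $\pi=5/n_0$. There are at most $N2^N\le e^d$ pathway models, and $e^{-5}+N^{-\kappa/2}\le0.01$ for large $d$. So $\mathcal M_\pi$ is $n_0$-easy by Theorem 1.

By Markov's inequality, expected risk at most $0.2$ gives $R<1/4\le(1-\pi)/2$ with probability at least $1/5$. Apply Theorem 2, in which $\gamma$ is arbitrarily small. ∎

### 3.2 Exposure to Membership Attacks

**Definition 5 (Random registry).** Let $a=1/\ln^2N$, and let $r$ be an integer with $1\le r\le\sqrt N$. Draw independent biases $p_{is}\sim\mathrm{Beta}(a,a)$ for $i,s\in[N]$. Site $i$ has $r$ people, with words $w^{i,1},\dots,w^{i,r}$. Given the biases, all coordinates are independent, with $\Pr[w^{i,v}_s=1]=p_{is}$. Each training record is passive with probability $1-\pi$. Otherwise it is the experiment of a uniformly chosen person, with label $1$.

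**Theorem 4.** *Let $d$ be large and $\xi=2N^2\exp(-a^2N/(128r^2))$. There is a test that takes the biases, a person's site and word, and a model $h$, and decides whether to accuse that person. It has two properties.*

1. *If $h$ is independent of the person's word given the biases, the person is accused with probability at most $\xi$.*
2. *Suppose a learner, with any number of records, achieves $R(h)<(1-\pi)/2$ with probability at least $\rho$ on every instance of $\mathcal M_\pi$. When it is trained on the random registry, someone is accused with probability at least $\rho-o(1)$.*

*Proof Sketch.* The same data distribution is consistent with almost every $\sigma$, so a good model survives for many $\sigma$. By Lemma 2, each survival reveals most of $k$ coordinates of a word at some site. List decoding assembles these fragments into a full word that can be traced. The full proof is in Suppl. Section B.

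For example, take $r=\lfloor (a/20)\sqrt{N/k}\rfloor$. The registry then has at least $d^{3/2-2\gamma}$ people, and $\xi\le e^{-k}$. With probability $\rho-o(1)$, the attack names a training member and no non-member. When $\pi n=o(d^{3/2-2\gamma})$, members are a vanishing fraction of the registry. One cannot promise two exposed members, since the learner of Theorem 1(2) uses a single experiment.

The attack needs only the predicted labels of $h$. Word coordinates outside $\Gamma$ do not appear in any record, so the attacker may draw them from the biases.

**Overlap.** Tople et al. assume that the training distribution covers the test distribution. To meet this assumption, mix into $P$ a weight $\omega=o(1/n)$ of uniform inputs labeled by $f_{\sigma,c}$. This also makes the parents identifiable from $P$. The law of the sample moves by $o(1)$ in total variation, and our proofs use accuracy only through survival. Theorems 2 and 4 therefore persist with threshold $(1-\omega)(1-\pi)/2$.

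## 4 Related Work

**Lower bounds for private learning.** We use fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008), which Bun, Ullman and Vadhan (2014) brought to privacy. Their composition over subpopulations is the closest precedent for our sites. It gives $\tilde\Omega(d^{3/2})$ records for answering $2^d$ counting queries, and Lyu and Talwar (2024) sharpen the dependence on $\delta$. That task needs about $d$ records even without privacy, so the ratio there is $\sqrt d$. We obtain the ratio $d^{3/2-o(1)}$ for releasing one classifier.

Ghazi et al. (2021) show that privacy and adversarial robustness together cost more than either alone for halfspaces. Their sample sizes are at most linear in $d$, and grow as $\sqrt d$ under approximate privacy. Brown et al. (2021) and Feldman et al. (2026) derive memorization from accuracy on the training distribution, which in our family needs no data.

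Beta priors for tracing and the group-privacy step are due to Steinke and Ullman (2017, 2016). Our list-size bound is the standard one for direct product codes (Impagliazzo et al., 2010). Ruzsa–Szemerédi graphs have served to share resources in coded caching (Shanmugam et al., 2017) and in lower bounds for hypergraph sketches (Kapralov et al., 2021). Theorem 3 combines sample-and-aggregate (Nissim et al., 2007) with the sampled game dynamics of Grigoriadis and Khachiyan (1995), in the private form of González et al. (2024). The new ingredients are the causal family and the reduction from an arbitrary shift-robust model to a traceable word.

**Privacy of causal learning.** Mahajan, Tople and Sharma (2021) find empirically that better out-of-distribution accuracy need not improve membership privacy, while learning stable features does improve it. Our example shows that the second finding has no general guarantee. Kusner et al. (2016) and Wang et al. (2020) give private causal discovery algorithms.

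Two easier cases follow from standard tools. If $C$ is known, the exponential mechanism needs $O(\ln|\mathcal H|/\varepsilon)$ records at constant accuracy (Kasiviswanathan et al., 2011). If $C$ can be recovered exactly, a stable vote releases it with overhead $O(\ln(1/\delta)/\varepsilon)$ (Smith and Thakurta, 2013). Our lower bound concerns data that quickly certify only a sufficient subset of the parents. Returning a subset of the parents is also the guarantee of invariant causal prediction (Peters et al., 2016). We know of no earlier determination of the price in this setting.

## 5 Conclusion and Future Work

Finding causal features can cost polynomially more private data than using them, and Corollary 1 gives the exact exponent of the worst case. Our family is a constructed example, and the bounds are asymptotic. The attack knows the biases, both the attack and the conversion may take exponential time, and shift risk lets the test distribution depend on the released model. It remains open to remove the $d^{o(1)}$ gap and to find the price for specific classes, such as linear Gaussian models.

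---

# Supplementary Material

## A Properties of the Causal Family

**I. PROOF OF LEMMA 1.** Theorem 2.6 of Alon et al. states the following. For a fixed integer $b$ and even $m\to\infty$, there is a graph on $N'=b^m$ vertices that misses at most $N'^{\,2-1/(2b^4\ln b)+o(1)}$ edges and whose edges split into at most $N'^{\,1+2\ln(10.5)/\ln b+o(1)}$ induced matchings.

Choose $b$ with $2\ln(10.5)/\ln b<\gamma$. Take the least such $N'\ge N$, so that $N'\le b^2N$, and restrict the graph to $N$ vertices. Let $\Gamma$ be the set of ordered adjacent pairs, and let $J(i,s)$ index the matching that contains $\{i,s\}$. Both size bounds hold for large $N$ with $\kappa=1/(4b^4\ln b)$.

Suppose distinct cells $(i,s),(i',s')$ have the same index. If they are the two orientations of one edge, then $(i,s')=(i,i)\notin\Gamma$. Otherwise they are different edges of an induced matching, so $i$ and $s'$ are not adjacent. ∎

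**II. THE PARENTS.** The formula for $f_{\sigma,c}$ uses only the listed features. It also depends on each of them. At the zero input, flipping $E$ or a clean $W_i$ changes the value. At the input with only $E=1$, flipping a clean $Z_i$ changes it. For a genuine twin, set $E=Z_i=1$ for a clean $i$ and switch on $|B_i|-1$ other genuine twins. Flipping the given twin then changes the value.

**III. PROOF OF THEOREM 1.** Every pathway model outputs $y$ on passive records and $1$ on experiments, so it has zero error. Given $C$, choose a site whose key is a parent, and a genuine twin from each pair in $B_i$. This proves claim 1.

For claim 2, output $h_{i,w}$ for the first experiment $(i,w)$ in the sample, or a fixed pathway model if there is none. There is no experiment with probability at most $e^{-\pi n}$. The site is unclean with probability $\beta\le N^{-\kappa/2}$. At a clean site, positivity implies that $h_{i,w}$ reads only parents.

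For claim 3, take the majority vote of the pathway models of all sampled experiments. Its shift risk is zero if clean experiments outnumber unclean ones. By Markov's inequality for $2^{\#\text{unclean}-\#\text{clean}}$, this fails with probability at most
$$\big(1-\pi+2\pi\beta+\pi(1-\beta)/2\big)^n\le e^{-\pi n/3},$$
since $\beta\le1/9$ for large $d$. ∎

## B Tracing an Arbitrary Model

We prove Theorem 4 in four parts. Write $\mathbf w$ for the collection of all registry words and $\mathrm{dist}$ for Hamming distance. For a word $g$, put $g_\sigma=(g_{s_1},\dots,g_{s_k})$.

**I. THE REGISTRY IS CONSISTENT WITH MOST $\sigma$.** Call $(i,s)$ *split* if the $r$ words of site $i$ do not all agree in column $s$. These events are independent. By the Beta–Bernoulli formula, each has probability
$$1-\prod_{v=1}^{r-1}\frac{a+v}{2a+v}\ \le\ a\sum_{v=1}^{r-1}\frac1v\ \le\ \frac1{\ln N}. \tag{4}$$

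Draw $\sigma$ uniformly from $[N]^k$, independently of everything else. Define $c=c(\mathbf w,\sigma)$ by $c_{il}=0$ if $(i,s_l)$ is split, and $c_{il}=w^{i,1}_{s_l}$ otherwise. The pair $(\sigma,c)$ is admissible with probability $1-o(1)$, for three reasons.

- A column repeats with probability at most $k^2/N$.
- The expected number of unclean sites is at most $kN^{1-\kappa}$. So there are more than $N^{1-\kappa/2}$ of them with probability at most $kN^{-\kappa/2}$.
- Given distinct columns, (4) and Hoeffding's inequality show that some row has more than $k/32$ zeros with probability at most $Ne^{-k/2048}$.

When $(\sigma,c)$ is admissible, (3) shows that every registry experiment is positive. The registry distribution with this mechanism is then an instance of $\mathcal M_\pi$. That distribution does not depend on $\sigma$. Define
$$\lambda(\mathbf w,h)=\Pr_\sigma\big[(\sigma,c(\mathbf w,\sigma))\text{ is admissible and }h\text{ survives it}\big].$$
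For the learner's output $h$, the hypothesis gives $\mathbb E\lambda\ge\rho-o(1)$. Since $\lambda\le1$,
$$\Pr[\lambda\ge1/N]\ \ge\ \mathbb E\lambda-1/N\ \ge\ \rho-o(1). \tag{5}$$

**II. FROM A MODEL TO SHORT LISTS.**

**Lemma 3.** *Each model $h$ determines lists $\mathcal L_1,\dots,\mathcal L_N\subseteq\{\pm1\}^N$, each with fewer than $2N^2$ words, with the following property. Whenever $\lambda(\mathbf w,h)\ge1/N$, some site $i$ and some $g\in\mathcal L_i$ satisfy $\langle g,w^{i,1}\rangle>N/2$.*

*Proof.* For each $\sigma$, let $c^\sigma$ be the first table, in a fixed order, such that $(\sigma,c^\sigma)$ is admissible and $h$ survives it. Let $G_i(\sigma)\in\{\pm1\}^k$ be its row $i$, with zeros replaced by $1$. If the table or the row does not exist, use the all-ones vector. Put
$$V_i=\Big\{g\in\{\pm1\}^N:\ \Pr_\sigma\big[\mathrm{dist}(G_i(\sigma),g_\sigma)\le k/16\big]\ge N^{-2}\Big\}.$$
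Let $\mathcal L_i$ be a maximal subset of $V_i$ with pairwise distances at least $N/4$, chosen by a fixed rule. It depends only on $h$.

Take distinct $g,g'\in\mathcal L_i$. If the event in the definition of $V_i$ holds for both, then $\mathrm{dist}(g_\sigma,g'_\sigma)\le k/8$. By Hoeffding's inequality this has probability at most $e^{-k/32}$. If the list contained $2N^2$ words, Bonferroni's inequality would give
$$1\ge2-2N^4e^{-k/32},$$
which is false for large $N$.

Now consider any $\sigma$ counted by $\lambda(\mathbf w,h)$. The table $c^\sigma$ exists. By Lemma 2, it has a row $i$ that agrees with row $i$ of $c(\mathbf w,\sigma)$ wherever both are nonzero. Each of these rows has at most $k/32$ zeros, so $\mathrm{dist}(G_i(\sigma),w^{i,1}_\sigma)\le k/16$.

If $\lambda\ge1/N$, a single site $i$ has this property for at least an $N^{-2}$ fraction of all $\sigma$. Then $w^{i,1}\in V_i$. By maximality, $w^{i,1}$ is at distance less than $N/4$ from some $g\in\mathcal L_i$. ∎

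**III. THE TEST AND CLAIM 1.** Let $\mu_i=(2p_{is}-1)_{s\in[N]}$ and $\tau=aN/(8r)$. Accuse person $(i,v)$ if
$$\langle g,\,w^{i,v}-\mu_i\rangle\ge\tau\quad\text{for some }g\in\mathcal L_i .$$

Under the hypothesis of claim 1, condition on $h$ and the biases. Each inner product is then a sum of $N$ independent centered terms, each lying in an interval of length $2$. Hoeffding's inequality and a union bound give probability at most $2N^2e^{-\tau^2/(2N)}=\xi$.

**IV. CLAIM 2.** By (4), (5) and Hoeffding's inequality, with probability at least $\rho-o(1)$ we have $\lambda\ge1/N$ and every site has at most $N/8$ split columns. This event depends only on $(\mathbf w,h)$. Condition on any such value of $(\mathbf w,h)$, and fix $i,g$ from Lemma 3.

Let $\bar w$ be the average word of site $i$. It differs from $w^{i,1}$ only in split columns, so
$$\langle g,\bar w\rangle\ge N/2-2\cdot N/8=N/4 .$$

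Given $\mathbf w$, the model $h$ is independent of the biases. Under our conditioning, the $p_{is}$ are therefore independent, with laws
$$\mathrm{Beta}\big(a+r(1+\bar w_s)/2,\ \ a+r(1-\bar w_s)/2\big).$$
Thus $\mu_{is}$ has mean $r\bar w_s/(r+2a)$ and variance at most $1/r$. It follows that $\langle g,\bar w-\mu_i\rangle$ has variance at most $N/r$ and mean
$$\frac{2a}{r+2a}\langle g,\bar w\rangle\ \ge\ \frac{aN}{4r}=2\tau .$$

By Chebyshev's inequality, it falls below $\tau$ with probability at most $64r/(a^2N)$. This is $o(1)$ because $r\le\sqrt N$. Otherwise the average of $\langle g,w^{i,v}-\mu_i\rangle$ over $v$ is at least $\tau$, so someone is accused. ∎

## C Lower Bound under Differential Privacy

We prove Theorem 2.

**I. PARAMETERS.** Put
$$L=\min\{\ln(\varepsilon/\delta),\,N^{1-\gamma}\},\qquad r=\Big\lfloor\frac a{20}\sqrt{N/L}\Big\rfloor .$$
The assumption on $\delta$ gives $\varepsilon/\delta\ge d^2$ and $\varepsilon/\delta\ge\delta^{-1/2}$. For large $d$ we also have $N\ge d^{1-\gamma}$. Hence
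$$L\ge2\ln N,\qquad L\ge\tfrac12d^{-2\gamma}\Lambda,\qquad \frac a{40}\sqrt{N/L}\le r\le\sqrt N. \tag{6}$$
Moreover $\xi\le2N^2e^{-3L}\le e^{-L}$ and $\delta/\varepsilon\le e^{-L}$.

**II. EACH PERSON IS RARELY ACCUSED.** Train the learner on the random registry and fix a person. The number $m$ of records drawn from this person is binomial with parameters $n$ and $q=\pi/(Nr)$. Put $u=\varepsilon nq$.

Condition on which records are passive and which person supplies each other record. This pattern is independent of the biases and words. Replace the person's $m$ records by a fixed record. The model trained on the modified data is independent of the person's word given the biases, so it leads to an accusation with probability at most $\xi$.

For fixed biases and words, accusation is a fixed set of outputs. Applying Definition 3 a total of $m$ times and then averaging, the original model leads to an accusation with probability at most $e^{\varepsilon m}(\xi+m\delta)$.

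Since $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb E\,e^{\varepsilon m}=(1+q(e^\varepsilon-1))^n\le e^{2u},$$
$$\mathbb E\,me^{\varepsilon m}=nqe^\varepsilon(1+q(e^\varepsilon-1))^{n-1}\le\frac{3u}{\varepsilon}e^{2u}.$$
So the person is accused with probability at most $e^{2u}(1+3u)e^{-L}\le e^{5u-L}$.

**III. CONCLUSION.** By Theorem 4, someone is accused with probability at least $1/20$ for large $d$. There are $Nr\le N^{3/2}\le e^{3L/4}$ people, so
$$1/20\le e^{5u-L/4}.$$
For large $d$ this forces $u\ge L/25$. Using (6),
$$n=\frac{uNr}{\varepsilon\pi}\ \ge\ \frac{aN^{3/2}\sqrt L}{1000\,\varepsilon\pi}\ \ge\ \frac{d^{3/2-5\gamma/2}\sqrt\Lambda}{1500\,\varepsilon\pi\ln^2d}\ \ge\ \frac{d^{3/2-3\gamma}\sqrt\Lambda}{\varepsilon\pi}.\qquad∎$$

## D Making Any Causal Learner Private

We prove Theorem 3. For a candidate parent set $S\subseteq[d]$, either risk has the form $R_S(h)=\mathbb E_{z\sim P}\,\ell(h,S,z)$ for a known $\{0,1\}$-valued loss $\ell$. The true risk is $R_C(h)$.

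**I. THE LEARNER.** Let $\eta=\alpha/4$ and $T=\lceil32D/\alpha^2\rceil$. Let $M$ be the least integer with
$$M\ge\frac{64D}{\alpha^2}\qquad\text{and}\qquad M\ge\frac{\alpha T}{\varepsilon}\min\Big\{2T,\ 4\sqrt{T\ln(1/\delta)}\Big\}.$$
Use $M$ batches of $n_0+1$ records, which is within the stated bound. In batch $b$, run $\mathcal F$ on the first $n_0$ records to obtain $h_b$, and call the last record $z_b$. Define
$$\Phi(h,S)=\frac1M\sum_{b=1}^M\big(\ell(h,S,z_b)-\ell(h_b,S,z_b)\big)\in[-1,1].$$
For $j=1,\dots,T$, draw $g_j\in\mathcal H$ and $S_j\subseteq[d]$, independently given $\Phi$ and the earlier draws, with
$$\Pr[g_j=h]\propto e^{-\eta\sum_{i<j}\Phi(h,S_i)},\qquad \Pr[S_j=S]\propto e^{\eta\sum_{i<j}\Phi(g_i,S)}.$$
Output $g_I$ for a uniform $I\in[T]$.

**II. PRIVACY.** Fix the teachers' random coins. Changing one record changes each value of $\Phi$ by at most $2/M$, and each exponent by at most $2\eta T/M$. Each of the $2T$ draws is therefore $\varepsilon_0$-DP, with $\varepsilon_0=\alpha T/M$.

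Basic composition gives $(2T\varepsilon_0,0)$-DP. Advanced composition (Dwork and Roth, 2014, Theorem 3.20) gives
$$\Big(2\varepsilon_0\sqrt{T\ln(1/\delta)}+2T\varepsilon_0(e^{\varepsilon_0}-1),\ \delta\Big)\text{-DP}.$$
By the choice of $M$, either $2T\varepsilon_0\le\varepsilon$ or $\varepsilon_0\le\varepsilon/(4\sqrt{T\ln(1/\delta)})$. In the second case, each of the two displayed terms is at most $\varepsilon/2$.

**III. ACCURACY.** Exponential weights on $K$ actions, with payoffs in $[-1,1]$, has average regret at most $\ln K/(\eta T)+\eta/2$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). For both players this is at most $\alpha/4$.

Let $h^\circ$ be the output of $\mathcal F$ on fresh records. The two regret bounds and the conditional independence of $g_j$ and $S_j$ give
$$\mathbb E\,\Phi(g_I,C)\ \le\ \mathbb E\,\Phi(g_I,S_I)+\frac\alpha4\ \le\ \mathbb E\,\Phi(h^\circ,S_I)+\frac\alpha2. \tag{7}$$

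For fixed $h,S$, the value $\Phi(h,S)$ averages $M$ independent variables in $[-1,1]$ with mean $\bar\Phi(h,S)=R_S(h)-\mathbb E R_S(h^\circ)$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{h,S}|\Phi-\bar\Phi|\le\sqrt{\frac{2\ln(2^{d+1}|\mathcal H|)}{M}}\le2\sqrt{D/M}\le\frac\alpha4 .$$
Since $h^\circ$ is independent of $S_I$, we have $\mathbb E\,\bar\Phi(h^\circ,S_I)=0$. Replacing $\Phi$ by $\bar\Phi$ at both ends of (7) yields
$$\mathbb E R_C(g_I)-\mathbb E R_C(h^\circ)\le\alpha.\qquad∎$$
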